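\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdf}{\boldsymbol{f}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\bf On the Excess Risk of Multicategory Classifiers with Reject and Refine Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When errors are expensive, a multicategory classifier may be allowed to withhold its decision or to report a set of labels. Zhang, Wang and Qiao proposed such classifiers, and used entropy bounds and chaining to obtain a convergence rate for the excess $\ell$-risk when the dimension $p$ and the number of classes $k$ diverge. In this article, we prove their theorem by a single induction on the sample size. The proof needs no covering numbers, Rademacher averages or concentration inequalities. Markov's inequality and the Borel--Cantelli lemma turn the outcome of the induction into the almost sure rate. The resulting estimation error is smaller than the original one by a factor of at least order $k$ for the $L_1$ penalty, and $k^{1/2}$ for the $L_2$ penalty. The same induction applies to kernel learning.
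\end{abstract}

\section{Introduction}\label{sec:intro}

A margin-based classifier is trained by minimizing the average of a surrogate loss $\ell$ over a sample, and is judged by its expected loss on a new observation. The gap between this expected loss and the best one available is the excess $\ell$-risk. For problems with many predictors and many classes, one would like to know how the gap depends on the sample size $n$, the dimension $p$ and the number of classes $k$.

For binary problems, \citet{BW08} showed that bending the hinge loss at the origin yields a reject option. \citet{ZWQ17} brought bent losses into the angle-based framework of \citet{ZL14}, and obtained multicategory classifiers that can reject an observation or refine its label to a subset. Their main theoretical result, Theorem~1 of that paper, is an almost sure rate for the excess $\ell$-risk of linear learning as $n$, $p$ and $k$ diverge. Its proof bounds the entropy of a convex hull, and then verifies the conditions of a chaining inequality from \citet{WS07}.

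For a fixed loss, the simplest existing route that we know of is to apply Rademacher complexity bounds \citep{BM02,KST08} to one class at a time; see \citet{BSS26} for a recent exposition of these tools. This route rests on four results: symmetrization, the contraction principle \citep{LT91}, a maximal inequality, and the bounded differences inequality. The last one can be avoided by working with Laplace transforms \citep{LR14,KRV22}, at the price of the harder form of the contraction principle for convex functions of the supremum. To make the deviation proportional to the norm of the coefficient vector, \citet{Weg07} combined all four results with a peeling argument. See also \citet{Chi10}.

Our first contribution is to replace these tools by one short induction, which is about as long as the usual proof of the contraction lemma alone. It gives a deviation bound of Wegkamp's type directly. Our second contribution is a better rate, which comes from adding this bound over the classes. With the $L_1$ penalty, $k$ then enters the estimation error only through a logarithm. Logarithmic dependence on $k$ was obtained for other multicategory methods by \citet{Lei17}, using Gaussian complexities and covering numbers.

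The devices in the induction have earlier sources. Exchanging one observation with an independent copy is the basic identity of stability analysis \citep{BE02}. Removing an absolute value by comparing two maximizers is the key step in the proof of the contraction principle \citep{LT91,MZ03}. Subtracting a penalty inside a supremum is the offset method of \citet{LRS15} and \citet{FRS15}. The hyperbolic cosine was used as a potential by \citet{Spe77} and \citet{Pin94}. What we add is an induction hypothesis that lets these devices do the whole job in one step.

Section~\ref{sec:background} recalls the classifiers and the theorem to be proved. Section~\ref{sec:method} presents the deviation bound, and Section~\ref{sec:theory} gives the convergence rates. Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Angle-based Classification with a Bent Loss}

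Let $Z_i=(\bX_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $Z=(\bX,Y)$, where $\bX\in[0,1]^p$ and $Y\in\{1,\ldots,k\}$. An intercept counts as a constant predictor. Class $j$ is coded by the unit vector $\mY_j\in\R^{k-1}$, where
\begin{equation}\label{eq:simplex}
\mY_1=\frac{\bone}{(k-1)^{1/2}},\qquad
\mY_j=-\frac{1+k^{1/2}}{(k-1)^{3/2}}\,\bone+\Big(\frac{k}{k-1}\Big)^{1/2}\be_{j-1},\quad 2\le j\le k.
\end{equation}
Here $\bone$ is the vector of ones and $\be_j$ is the $j$th coordinate vector. A classification function $\bdf=(f_1,\ldots,f_{k-1})^T$ has risk and empirical risk
\[
R(\bdf)=\E\sum_{j\ne Y}\ell\{\langle\mY_j,\bdf(\bX)\rangle\},\qquad
R_n(\bdf)=\frac1n\sum_{i=1}^n\sum_{j\ne Y_i}\ell\{\langle\mY_j,\bdf(\bX_i)\rangle\}.
\]
A bent loss has slope $1$ just to the left of the origin and slope $a>1$ to its right. The leading example is the bent hinge loss $\ell(u)=[1+u]_++(a-1)[u]_+$. As in the proof of \citet{ZWQ17}, the loss is taken to be Lipschitz. We assume only that
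\[
\ell\ge0\quad\text{and}\quad|\ell(u)-\ell(u')|\le a|u-u'|\ \text{ for all }u,u'.
\]
For a convex nondecreasing bent loss, this constant $a$ is the slope. Convexity is not needed.

\subsection{The Excess $\ell$-Risk}

In linear learning, $f_q(\bx)=\bbeta_q^T\bx$. The $L_1$ penalty is $J(\bdf)=\sum_q\|\bbeta_q\|_1$, and the $L_2$ penalty is $J(\bdf)=\sum_q\|\bbeta_q\|_2^2$. For $s>0$, let $\mF(p,k,s)$ consist of the linear $\bdf$ with $J(\bdf)\le s$, and let $\hat\bdf$ be any minimizer of $R_n$ over this set. Write $R^*$ for the infimum of $R$ over all linear $\bdf$. The excess $\ell$-risk and the approximation error are
\[
e_\ell(\hat\bdf)=R(\hat\bdf)-R^*,\qquad d_{n,p,k}=\inf_{\bdf\in\mF(p,k,s)}R(\bdf)-R^*.
\]
The quantities $p$, $k$ and $s$ may depend on $n$. Put $r=\{\log(pk)/n\}^{1/2}$. Theorem~1 of \citet{ZWQ17} states that if $r\to0$ as $n,p,k\to\infty$, then almost surely
\begin{equation}\label{eq:target}
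e_\ell(\hat\bdf)=
\begin{cases}
O[\max\{skr\log(r^{-1}),\,d_{n,p,k}\}] & \text{for the $L_1$ penalty},\\
O[\max\{(ps)^{1/2}kr\log(r^{-1}),\,d_{n,p,k}\}] & \text{for the $L_2$ penalty}.
\end{cases}
\end{equation}

\section{Methodology}\label{sec:method}

The loss is a sum of $k$ terms, each a Lipschitz function of one linear form in $\bx$. The next proposition controls one such term.

\begin{proposition}\label{prop:dev}
Let $g_{\bw}$, $\bw\in\R^p$, be bounded measurable functions of $z=(\bx,y)$ such that $|g_{\bv}(z)-g_{\bw}(z)|\le|(\bv-\bw)^T\bx|$ for all $\bv,\bw,z$. Put $G_m(\bw)=\sum_{i=1}^m\{g_{\bw}(Z_i)-\E g_{\bw}(Z)\}$. Then for all $S,\rho>0$,
\[
\E\sup_{\|\bw\|_1\le S}\Big\{\frac1nG_n(\bw)-4\rho\|\bw\|_1\Big\}\le\frac{pS}{n\rho}\,e^{-2n\rho^2}.
\]
\end{proposition}

The offset $4\rho\|\bw\|_1$ serves two purposes. It makes the expected supremum exponentially small, so that Markov's inequality can take the place of a concentration inequality. It also charges each class only for the norm of its own coefficient vector, which is otherwise achieved by peeling.

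To prove Proposition~\ref{prop:dev}, we add a free linear term $\bw^T\bxi$ inside the supremum. Removing one observation then costs no more than moving $\bxi$ forward or backward along that observation and averaging the two results. Such an average increases $\sum_l\cosh\xi_l$ by at most a fixed factor, and this closes the induction.

\section{Statistical Learning Theory}\label{sec:theory}

\subsection{Convergence Rate for Linear Learning}

\begin{theorem}\label{thm:linear}
Let $n,k\ge2$ and $\rho=\{\log(npk)/n\}^{1/2}$. Put $t=s$ for the $L_1$ penalty, and $t=(kps)^{1/2}$ for the $L_2$ penalty. With probability at least $1-n^{-2}$, every minimizer $\hat\bdf$ satisfies
\begin{equation}\label{eq:finite}
e_\ell(\hat\bdf)\le d_{n,p,k}+45\,at\rho.
\end{equation}
If $pk\ge3$ and $r\to0$, then almost surely, for all large $n$,
\begin{equation}\label{eq:as}
e_\ell(\hat\bdf)\le d_{n,p,k}+90\,atr\{\log(r^{-1})\}^{1/2}.
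\end{equation}
In particular, for any fixed loss, both rates in \eqref{eq:target} hold.
\end{theorem}

Compared with \eqref{eq:target}, the estimation error in \eqref{eq:as} saves a factor $k\{\log(r^{-1})\}^{1/2}$ for the $L_1$ penalty, and $\{k\log(r^{-1})\}^{1/2}$ for the $L_2$ penalty. For instance, Corollary~2 of \citet{ZWQ17} concerns problems where $s=O(k)$ makes $d_{n,p,k}=0$. Its $L_1$ rate $k^2r\log(r^{-1})$ becomes $kr\{\log(r^{-1})\}^{1/2}$.

\subsection{Losses with a Diverging Slope}

The constants in Theorem~\ref{thm:linear} are absolute, so the distribution and the loss may also change with $n$. This is of interest because, for a rejection cost $d$, \citet{ZWQ17} suggested slopes between $a_1=(k-1-d)/(kd-d)$ and $a_2=(k-1)(1-d)/d$. For fixed $d$, the first is bounded and the second is of order $k$.

By \eqref{eq:as}, the $L_1$ rate in \eqref{eq:target} holds whenever $a=O(k)$, and hence on this whole range. The $L_2$ rate holds whenever $a=O(k^{1/2})$. The next proposition, which plays no part in the proof of Theorem~\ref{thm:linear}, shows that the latter condition is necessary up to logarithmic factors.

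\begin{proposition}\label{prop:sharp}
Consider the bent hinge loss and the $L_2$ penalty, with $p=n+2$, $k=2n+1$ and $s=2(k-1)^2$. Let $Y=1$, let the first predictor equal $1$, and let the other predictors be independent and uniform on $\{0,1\}$. Then $d_{n,p,k}=0$, and for every sample there is a minimizer with $e_\ell(\hat\bdf)\ge an\{(k/12)^{1/2}-1\}$.
\end{proposition}

This lower bound is of order $an^{3/2}$, which matches \eqref{eq:finite} up to a factor $(\log n)^{1/2}$. The $L_2$ rate in \eqref{eq:target} is here of order $n^2(\log n)^{3/2}$. It therefore cannot hold for an arbitrary minimizer once $a$ grows faster than $k^{1/2}(\log k)^{3/2}$.

\subsection{Convergence Rate for Kernel Learning}

Let $K$ be a measurable kernel with a separable reproducing kernel Hilbert space $\mH$, and suppose that $1+K(\bx,\bx)\le\kappa^2$. In kernel learning, $f_q=h_q+\theta_q$ with $h_q\in\mH$ and $\theta_q\in\R$, and $J(\bdf)=\sum_q(\|h_q\|_{\mH}^2+\theta_q^2)$. Define $\hat\bdf$, $e_\ell$ and $d_{n,p,k}$ as before for this model. One may also restrict each $h_q$ to the span of the functions $K(\bX_i,\cdot)$.

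\begin{theorem}\label{thm:kernel}
For kernel learning, \eqref{eq:finite} and \eqref{eq:as} hold with $t=\kappa(ks)^{1/2}$ and with $p$ replaced by $1$ in $\rho$, in $r$ and in the condition $pk\ge3$.
\end{theorem}

For a fixed loss, this implies the estimation error $skr\log(r^{-1})$ in Theorem~2 of \citet{ZWQ17}, provided that $ks$ stays away from zero.

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence rate of \citet{ZWQ17}, in a sharper form, from one induction on the sample size. The argument uses two features of the classifiers: the loss is a sum of Lipschitz functions of the angle margins, and the simplex coding increases the total $L_1$ norm of the coefficients by at most a factor of five. It therefore applies to other methods with these features. The faster rate under a low noise assumption, Theorem~3 of that paper, is a separate result that we do not treat.

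\section*{Appendix}

\noindent{\bf Proof of Proposition~\ref{prop:dev}}: Since $G_n$ is continuous in $\bw$, by monotone convergence it suffices to let $\bw$ range over a fixed finite subset of the ball. For $\bxi\in\R^p$, define
\[
V_m(\bxi)=\E\max_{\bw}\big\{\rho G_m(\bw)+\bw^T\bxi-4n\rho^2\|\bw\|_1\big\},\qquad
\Phi(\bxi)=\sum_{l=1}^p\cosh\xi_l.
\]
We show by induction on $m$ that
\begin{equation}\label{eq:induction}
V_m(\bxi)\le S\,e^{(2m-4n)\rho^2}\,\Phi(\bxi)\quad\text{for all }\bxi.
\end{equation}
The proposition is the case $m=n$, $\bxi=\boldsymbol{0}$, divided by $n\rho$.

For $m=0$, we have $V_0(\bxi)\le S[\|\bxi\|_\infty-4n\rho^2]_+$. Then \eqref{eq:induction} follows from $[u]_+\le e^u/2$ and $e^{\|\bxi\|_\infty}/2\le\Phi(\bxi)$.

For $m\ge1$, put $A(\bw)=\rho G_{m-1}(\bw)+\bw^T\bxi-4n\rho^2\|\bw\|_1$ and $\mu(\bw)=\E g_{\bw}(Z)$. Let $\bv$ attain the maximum in $V_m(\bxi)$, with ties broken in a fixed order. Let $\bv'$ be the maximizer obtained when $Z_m$ is replaced by a fresh independent copy. Then $(A,\bv)$ and $(A,\bv')$ have the same distribution, and $\bv'$ is independent of $Z_m$. Hence $\E A(\bv)=\E A(\bv')$ and $\E\mu(\bv)=\E g_{\bv'}(Z_m)$, so that
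\begin{align*}
2V_m(\bxi)
&=\E\big[A(\bv)+A(\bv')+2\rho\{g_{\bv}(Z_m)-g_{\bv'}(Z_m)\}\big]\\
&\le\E\big[A(\bv)+A(\bv')+2\rho\,|(\bv-\bv')^T\bX_m|\big]\\
&\le\E\big[\max_{\bw}\{A(\bw)+2\rho\,\bw^T\bX_m\}+\max_{\bw}\{A(\bw)-2\rho\,\bw^T\bX_m\}\big]\\
&=\E\big[V_{m-1}(\bxi+2\rho\bX_m)+V_{m-1}(\bxi-2\rho\bX_m)\big].
\end{align*}
For the third line, put into the first maximum whichever of $\bv,\bv'$ has the larger inner product with $\bX_m$, and put the other into the second. The last line holds because $\bX_m$ is independent of $A$. Finally, for $\|\bx\|_\infty\le1$, the bound $\cosh u\le e^{u^2/2}$ gives
\begin{equation}\label{eq:cosh}
\Phi(\bxi+2\rho\bx)+\Phi(\bxi-2\rho\bx)=2\sum_{l=1}^p\cosh(\xi_l)\cosh(2\rho x_l)\le2e^{2\rho^2}\Phi(\bxi).
\end{equation}
Thus \eqref{eq:induction} for $m-1$ implies \eqref{eq:induction} for $m$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:linear}}: Every $\bdf\in\mF(p,k,s)$ has $\sum_q\|\bbeta_q\|_1\le t$, by the Cauchy--Schwarz inequality in the $L_2$ case. Its $j$th angle margin is $\langle\mY_j,\bdf(\bx)\rangle=\bw_j^T\bx$, where $\bw_j=\sum_q\mY_{j,q}\bbeta_q$. By \eqref{eq:simplex}, $\sum_j|\mY_{j,q}|\le2(1+k^{1/2})/(k-1)^{1/2}<5$ for each $q$. Therefore
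\begin{equation}\label{eq:budget}
\sum_{j=1}^k\|\bw_j\|_1\le S:=5t.
\end{equation}

Let $U_j^{\pm}$ be the supremum in Proposition~\ref{prop:dev} for $g_{\bw}(\bx,y)=\pm a^{-1}\ell(\bw^T\bx)\,I(y\ne j)$, and put $U=\sum_j(U_j^++U_j^-)$. Taking $\bw=\boldsymbol{0}$ shows that $U_j^++U_j^-\ge0$. Moreover,
\[
\E U\le\frac{2kpS}{n\rho}\,(npk)^{-2}=\frac{2S\rho}{n^2pk\log(npk)}\le\frac{S\rho}{n^2}.
\]
By Markov's inequality, $U\le S\rho$ with probability at least $1-n^{-2}$.

Summing over the classes and using \eqref{eq:budget}, we have $\pm\{R_n(\bdf)-R(\bdf)\}\le a(4S\rho+\sum_jU_j^{\pm})$ for all $\bdf\in\mF(p,k,s)$. Since $R_n(\hat\bdf)\le R_n(\bdf)$,
\[
R(\hat\bdf)-R(\bdf)\le\{R(\hat\bdf)-R_n(\hat\bdf)\}+\{R_n(\bdf)-R(\bdf)\}\le a(8S\rho+U).
\]
When $U\le S\rho$, the right side is at most $45at\rho$. As $\bdf$ is arbitrary, \eqref{eq:finite} follows.

By the Borel--Cantelli lemma, almost surely \eqref{eq:finite} holds for all large $n$. Since $n=r^{-2}\log(pk)$, we have
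\[
\log(npk)\le2\log(pk)+2\log(r^{-1})\le4\log(pk)\log(r^{-1})
\]
once $pk\ge3$ and $r\le e^{-1}$. That is, $\rho\le2r\{\log(r^{-1})\}^{1/2}$, which proves \eqref{eq:as}. Substituting the two values of $t$ gives \eqref{eq:target}. \hfill$\square$

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:sharp}}: For $\bv\in\R^p$ with $v_1=0$ and $\|\bv\|_2\le1$, let $\bdf_{\bv}$ have coefficients $\bbeta_q=(k-1)^{1/2}\{\be_1+(-1)^q\bv\}$. Then $J(\bdf_{\bv})\le s$. Since $k-1$ is even, \eqref{eq:simplex} gives
\[
\langle\mY_j,\bdf_{\bv}(\bX)\rangle=-1+(-1)^{j-1}k^{1/2}\bv^T\bX,\qquad 2\le j\le k.
\]
As $\ell(-1)=0$, the choice $\bv=\boldsymbol{0}$ shows that $R^*=d_{n,p,k}=0$.

Because $p=n+2$, there is a unit vector $\bv$ with $v_1=0$ that is orthogonal to $\bX_1,\ldots,\bX_n$. For this $\bv$ we have $R_n(\bdf_{\bv})=0$, so $\bdf_{\bv}$ is a minimizer. At a new observation, $n$ of the $2n$ margins above equal $k^{1/2}|\bv^T\bX|-1$. Since $\ell(u)\ge\max(0,au)$,
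\[
R(\bdf_{\bv})\ge an\,(k^{1/2}\,\E|\bv^T\bX|-1),
\]
where $\bv$ is held fixed. The variable $T=2\bv^T(\bX-\E\bX)$ is symmetric, so $\E|\bv^T\bX|\ge\E|T|/2$. Also $\E T^2=1$ and $\E T^4\le3$. H\"older's inequality gives $\E|T|\ge(\E T^2)^{3/2}/(\E T^4)^{1/2}\ge3^{-1/2}$, and the claim follows. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:kernel}}: Replace $\bx$ by $\kappa^{-1}(K(\bx,\cdot),1)$, which lies in the unit ball of $\mH\oplus\R$. The model is then linear, with coefficients $\bbeta_q=\kappa(h_q,\theta_q)$ and $\sum_q\|\bbeta_q\|\le t$.

Repeat the proof of Proposition~\ref{prop:dev} with the Hilbert norm in place of $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and with $\Phi(\bxi)=\cosh\|\bxi\|$. Separability justifies the reduction to a finite set. Only the inequality between the two ends of \eqref{eq:cosh} needs a new argument, and it follows from
\[
\cosh\|\bxi+\bu\|+\cosh\|\bxi-\bu\|\le2\cosh\|\bxi\|\,\cosh\|\bu\|.
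\]
To verify this, fix $\|\bxi\|$ and $\|\bu\|$. The function $b\mapsto\cosh(b^{1/2})$ is convex on $[0,\infty)$, as its power series shows. The left side is therefore convex in $\langle\bxi,\bu\rangle$, and it equals the right side at the endpoints $\langle\bxi,\bu\rangle=\pm\|\bxi\|\|\bu\|$.

Since now $\Phi(\boldsymbol{0})=1$, Proposition~\ref{prop:dev} holds with $1$ in place of $p$, and the proof of Theorem~\ref{thm:linear} applies with the Hilbert norm. Its bounds on $R_n-R$ hold simultaneously for all $\bdf$ with $J(\bdf)\le s$, so they also cover the restriction to the span of the sample. \hfill$\square$

\end{document}
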